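\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ht}{\mathsf{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\allowdisplaybreaks

\title{A trade-off between factorizations, memory, and convergence rate for nonlinear eigenvalue problems}
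\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An iterative contour integral-based eigensolver reuses $N$ matrix factorizations and keeps $s$ vectors in memory. For a linear eigenvalue problem, its convergence factor is determined by the spectrum. For a nonlinear one, the known guarantee for NLFEAST also involves condition numbers. We show that a better filter, extraction step, or restart cannot remove this dependence. We consider all iterations that combine products with $T(z)$ and solves at $N$ prescribed nodes on a circle, use no adjoints, and tolerate relative perturbations of size $\kappa^{-a}$ in the error components of their stored vectors. Here $\kappa$ is a condition number of the problem and $a$ is a sufficiently large constant. For trapezoidal nodes, $N\lesssim\log\kappa$, and $3\le s\lesssim\log\kappa/\log\log\kappa$, the best worst-case local convergence factor $\gamma$ for an isolated simple eigenvalue satisfies
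\[
\frac{Ns}{\log\kappa}\lesssim\log\frac1\gamma\lesssim\frac{Ns\log\log\kappa}{\log\kappa}.
\]
The first inequality is achieved by a variant of NLFEAST, under a regularity condition at the nodes. The second holds for explicit, very large matrix polynomials with $\det T(z)=z$, even when all coefficients of the iteration are chosen with full knowledge of the problem. For arbitrary nodes on the circle and bounded memory, reaching the rate of linear FEAST requires at least a constant times $\log\kappa$ factorizations.
\end{abstract}

\noindent\textbf{Keywords:} Nonlinear eigenvalue problems, contour integral, NLFEAST, limited memory, lower bounds

\noindent\textbf{AMS subject classifications (2020):} 65H17, 65F15, 65Y20

\section{Introduction}

We study the cost of solving a nonlinear eigenvalue problem (NEP) \cite{GT}
\[
T(\lambda)u=0,\qquad u\in\C^n\setminus\{0\},
\]
where $T$ is a holomorphic matrix-valued function and $\lambda$ lies inside a given contour. For large $n$, three resources matter: the number $N$ of matrices $T(\xi_j)$ that are factorized, the number $s$ of stored vectors of length $n$, and the number of iterations.

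For $T(z)=zI-A$ with a spectral gap, all three can be kept small. FEAST \cite{Polizzi,TP} stores one vector per eigenvalue, and its convergence factor decays exponentially in $N$, however ill-conditioned $A$ may be. Methods for general NEPs give up one of these properties. Beyn's method \cite{Beyn} needs more factorizations as the accuracy increases. The infinite Arnoldi method \cite{JMM} needs only one factorization, but its storage grows, and restarting it involves additional approximations \cite{MJ}. NLFEAST \cite{GMP} and its variant in \cite{BP}, which extend residual inverse iteration \cite{Neumaier}, keep both $N$ and $s$ fixed.

Kressner, Liu, Roman, Shao, and Shao \cite{KLRSS} proved that NLFEAST converges locally with a factor $c_{\mathsf{nl}}\gamma_N$, where $\gamma_N$ is the quadrature error. They point out that $c_{\mathsf{nl}}$ may depend on condition numbers, so that convergence is guaranteed only above a problem-dependent number of nodes. A similar dependence appears in analyses of residual inverse iteration \cite{JM,JKM}. They also experiment with adaptive filters and ask for iterative eigensolvers with better properties. The natural goal is a method that does for NEPs what FEAST does for matrices.

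We show that this goal cannot be reached in a large class of methods, and we determine the best possible rate up to a factor $\log\log\kappa$ in the exponent. Here $\kappa$ is the condition number in Assumption~\ref{asp:T} below. With trapezoidal nodes, and as long as $N$ and $s\log\log\kappa$ stay below a small multiple of $\log\kappa$, the worst-case number of iterations per correct digit is at least of order
\[
\frac{\log\kappa}{Ns\log\log\kappa}.
\]
Order $\log\kappa/(Ns)$ is attained when $s\ge3$. Thus a factor of about $\log\kappa$ must be paid in factorizations, in memory, or in iterations. The problems that force this have one eigenvalue in the entire complex plane, so no spectral gap helps.

The lower bound allows the iteration to be nonstationary and to choose its coefficients in any way. It has four restrictions. The nodes lie on the contour and are fixed in advance. New vectors are linear combinations of products and solves applied to stored vectors, without adjoints. The stored vectors are subject to small worst-case perturbations, corresponding to $O(\log\kappa)$ digits in the corrections. Finally, the hard problems have very large size and degree. Exact arithmetic with unlimited precision is not covered.

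To our knowledge, no trade-off of this kind has been published for eigensolvers. The Faber--Manteuffel theorem \cite{FM} rules out short recurrences for exactly optimal Krylov iterates, but does not bound convergence rates. Matrix--vector lower bounds such as \cite{DEM} do not restrict memory. Memory--query trade-offs in convex optimization \cite{MSSV,YB} use different oracles and concern the dependence on the dimension. Our proof borrows the division of a computation into short blocks from time--space lower bounds \cite{BC}. It also uses the Toeplitz corona theorem \cite{SzNF,Schubert}, the block matrices of Whitehead's lemma \cite{Milnor}, and the universality of shifts on Fock space \cite{Popescu}. Its main new step is the determinant argument in Lemma~\ref{lem:det}. In the upper bound, each factorization serves several quadrature nodes. This idea has been used with infinite GMRES in \cite{LRS,GJ}; we arrange it so that three vectors suffice.

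Section~\ref{sec:prelim} describes the problem class and relates NLFEAST to interpolation. Section~\ref{sec:main} sets up the class of methods and states the results. The lower bound is proved in Section~\ref{sec:lower}, and the upper bound in Section~\ref{sec:upper}.

\paragraph{Notation.}
We write $\norm{\cdot}$ for Euclidean and spectral norms, and $\norm{A}_\varrho=\max_{\abs z=\varrho}\norm{A(z)}$ for a function $A$. For a scalar polynomial $f$, $\norm f$ is the Euclidean norm of its coefficients. Divided differences are denoted by $A[\zeta,z]$. A radius $R\ge8$ is fixed throughout, and $K=\log\kappa$. The positive constants $c$ and $C$ may change from line to line and depend only on $R$, unless stated otherwise.

\section{NLFEAST and interpolation}
\label{sec:prelim}

The contour is the unit circle, and $\xi_1,\dots,\xi_N$ are distinct nodes on it. We call the nodes \emph{trapezoidal} if they are the $N$th roots of unity.

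\begin{assumption}
\label{asp:T}
The $n\times n$ function $T$ is holomorphic in a neighborhood of the disk $\abs z\le R$, and:
\begin{enumerate}
\item[(i)] $\det T$ has exactly one zero $\lambda$ in this disk, it is simple, and $\abs\lambda\le1/2$;
\item[(ii)] $\norm{T}_R\norm{T^{-1}}_R\le\kappa$;
\item[(iii)] $\norm{I-T(\xi_j)^{-1}T(z)}\le1$ for all $j$ and all $z$ with $\abs{z-\xi_j}\le10^{-3N}$.
\end{enumerate}
\end{assumption}

Condition (iii) says that each factorization remains useful in a tiny neighborhood of its node. It is used for the upper bound, and including it only strengthens the lower bound. Let $u$ be a unit eigenvector for $\lambda$, and let $P_\perp=I-uu^\Ht$. We call $P_\perp x$ the error component of $x$.

Let $\omega$ be a polynomial with simple zeros $\zeta$ in $1/2<\abs z<R$, and define
\begin{equation}
\label{eq:filter}
\mathcal F_\omega(\rho)=I-\sum_\zeta L_\zeta(\rho)T(\zeta)^{-1}T(\rho),
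\qquad L_\zeta(\rho)=\frac{\omega(\rho)}{(\rho-\zeta)\omega'(\zeta)}.
\end{equation}
The Lagrange polynomials $L_\zeta$ sum to one. Hence $\mathcal F_\omega$ is, up to a scalar factor, the NLFEAST filter with nodes $\zeta$ and weights $1/\omega'(\zeta)$. The trapezoidal rule corresponds to $\omega(z)=z^N-1$. The next lemma makes the mechanism identified in \cite{KLRSS} explicit for our class.

\begin{lemma}
\label{lem:filter}
Under Assumption~\ref{asp:T}, let $\rho$ minimize $\norm{T(\rho)x}$ over $\abs\rho\le1/2$. Then
\[
\norm{T(\rho)x}\le\norm T_R\norm{P_\perp x}
\quad\text{and}\quad
\norm{P_\perp\mathcal F_\omega(\rho)x}\le\frac{4\kappa\abs{\omega(\rho)}}{\min_{\abs z=R}\abs{\omega(z)}}\norm{P_\perp x}.
\]
Moreover, $\norm T_R\norm{T(z)^{-1}}\le C\kappa$ for $0.9\le\abs z\le R$.
\end{lemma}

\begin{proof}
Scale $T$ so that $\norm T_R=1$. The first bound follows from $T(\lambda)x=T(\lambda)P_\perp x$. Keldysh's theorem for a simple eigenvalue \cite{GT} gives
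\[
T(z)^{-1}=\frac{uw^\Ht}{z-\lambda}+H(z),
\]
with $H$ holomorphic on the disk. Integration over $\abs z=R$ shows that $\norm w\le R\kappa$. Thus $\norm H_R\le3\kappa$, and the last claim follows. Since $P_\perp H(z)T(z)=P_\perp$, we have
\[
P_\perp\mathcal F_\omega(\rho)x
=P_\perp\Bigl(H(\rho)-\sum_\zeta L_\zeta(\rho)H(\zeta)\Bigr)T(\rho)x
=\frac{P_\perp}{2\pi\mi}\oint_{\abs z=R}\frac{\omega(\rho)H(z)}{\omega(z)(z-\rho)}\md z\;T(\rho)x.
\]
Estimating the integral gives the second bound.
\end{proof}

Lemma~\ref{lem:filter} gives contraction once the number of nodes is of order $\log\kappa$. We now ask what is possible with fewer nodes.

\section{Convergence of eigensolvers with limited memory}
\label{sec:main}

\subsection{A framework with $N$ factorizations and $s$ vectors}

For $X\in\C^{n\times s}$, let
\[
\mathcal K(X)=\Span\bigl\{x,\ T(z)x,\ T(\xi_j)^{-1}x,\ T(\xi_j)^{-1}T(z)x:\ x\in\range(X),\ \abs z\le R,\ 1\le j\le N\bigr\}.
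\]
This subspace is closed, so it also contains the vectors obtained by replacing $T(z)$ with derivatives or contour integrals of $T$. We measure the error of Algorithm~\ref{alg:frame} by
\[
\epsilon^{(k)}=\tan\angle\bigl(u,\range(X^{(k)})\bigr).
\]

\begin{algorithm}[htbp]
\caption{Iterative eigensolver with $N$ factorizations and $s$ vectors}
\label{alg:frame}
\begin{algorithmic}[1]
\REQUIRE $T$, nodes $\xi_1,\dots,\xi_N$, $X^{(0)}\in\C^{n\times s}$, and a precision $\delta=\kappa^{-a}$ with $a\ge1$.
\FOR{$k=1,2,\dots$}
\STATE Choose any $\widetilde X^{(k)}=[\widetilde x_1,\dots,\widetilde x_s]$ with columns in $\mathcal K(X^{(k-1)})$. \COMMENT{Update step}
\STATE Store $X^{(k)}=[\widetilde x_1+f_1,\dots,\widetilde x_s+f_s]$, where $\norm{f_l}\le\delta\norm{P_\perp\widetilde x_l}$. \COMMENT{Storage step}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method controls the update step, but not the perturbations $f_l$. Its coefficients may be random, may depend on the entire history, and may use full knowledge of $T$ and $u$. Scalar work and scalar storage are free. The framework therefore contains NLFEAST with any extraction and any oversampling, the relaxed variant in \cite{KLRSS}, and the hybrid method in \cite{BP}. It also contains residual inverse iteration and the restarted nonlinear and infinite Arnoldi methods \cite{Voss,MJ} with a shift at a node. In each case $s$ counts all stored vectors of length $n$.

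The storage step limits the number of digits a vector can carry. It permits less error than normwise rounding to precision $\delta$, because the perturbation is relative to the error component. In particular, it does not limit the attainable accuracy. It models iterative refinement with corrections in precision $\delta$.

Let $\gamma(N,s,\kappa)$ be the infimum of all $\gamma>0$ with the following property. There are $C_*,\epsilon_*>0$, independent of $T$ and $n$, such that for every $T$ satisfying Assumption~\ref{asp:T} and every start with $\epsilon^{(0)}\le\epsilon_*$, the updates can be chosen to ensure
\[
\epsilon^{(k)}\le C_*\gamma^k\epsilon^{(0)}\quad\text{for all $k$ and all admissible perturbations.}
\]
We suppress the dependence of $\gamma(N,s,\kappa)$ on $a$ and on the positions of the nodes.

\begin{remark}
\label{rem:linear}
The perturbations are harmless for linear problems. Let $T(z)=zI-A$, take trapezoidal nodes and $s=1$, and apply the FEAST filter $\varphi(A)$, where $\varphi(z)=1/(1-z^N)$. For $k\ge1$,
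\[
\varphi(A)^k=\varphi(\lambda)^kuw^\Ht-\frac1{2\pi\mi}\oint_{\abs z=R}\varphi(z)^kT(z)^{-1}\md z.
\]
Since $\norm T_R\ge R$, the seminorm $\sup_{k\ge0}(R^N-1)^k\norm{P_\perp\varphi(A)^kx}$ lies between $\norm{P_\perp x}$ and $\kappa\norm{P_\perp x}$. One iteration multiplies it by at most $(1+\kappa\delta)/(R^N-1)$. Near $u$, it multiplies $\abs{w^\Ht x}$ by at least $1/2$. The convergence factor is thus at most $4/(R^N-1)$, for every $\kappa$.
\end{remark}

\subsection{A necessary condition for fast convergence}

Put
\[
\nu=\begin{cases}\log K&\text{for trapezoidal nodes,}\\ N+\log K&\text{for arbitrary nodes on the unit circle.}\end{cases}
\]

\begin{theorem}
\label{thm:lower}
There are $c,C>0$, depending only on $R$ and $a$, with the following property. Suppose that $K\ge C$, $N\le cK$, and $s\nu\le cK$. Then there is an integer $\tau\ge cK^2/(Ns\nu)$ such that, for every $k_{\max}$, some matrix polynomial $T$ satisfies Assumption~\ref{asp:T}, has $\det T(z)=z$, and is hard in the following sense. For every $\epsilon>0$, there are a start with $\epsilon^{(0)}=\epsilon$ and a rule for admissible perturbations such that every choice of updates in Algorithm~\ref{alg:frame} gives
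\[
\epsilon^{(k)}\ge\frac\epsilon2\,\kappa^{-(a+1)\lfloor k/\tau\rfloor}
\ge\frac\epsilon2\exp\Bigl(-C\,\frac{Ns\nu}{K}\,k\Bigr),\qquad 0\le k\le k_{\max}.
\]
\end{theorem}

For fixed $N$ and $s$, the error can therefore stay above half its initial value for order $K^2/\log K$ iterations, however good the start is. The problem $T$ does not depend on the method.

\subsection{A sufficient condition for fast convergence}

\begin{theorem}
\label{thm:upper}
There are $c,C>0$, depending only on $R$, with the following property. Suppose that the nodes are trapezoidal, $K\ge C$, $a\ge C$, $N\le3K$, and $3\le s\le K$. Let $T$ satisfy Assumption~\ref{asp:T}. Started from a vector $x$ with $\epsilon=\tan\angle(u,x)\le\kappa^{-C}$, Algorithm~\ref{alg:virtual} in Section~\ref{sec:upper} is an instance of Algorithm~\ref{alg:frame} that satisfies
\[
\epsilon^{(k)}\le\kappa^C\exp\Bigl(-c\,\frac{Ns}{K}\,k\Bigr)\epsilon
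\]
for all $k$ and all admissible perturbations.
\end{theorem}

\begin{corollary}
\label{cor:main}
Let $a$ be sufficiently large in terms of $R$. There are $c,C>0$, depending only on $R$ and $a$, such that the following statements hold for $K\ge C$.
\begin{enumerate}
\item[(a)] For trapezoidal nodes, $N\le cK$, and $3\le s\le cK/\log K$,
\[
c\,\frac{Ns}{K}\le\log\frac1{\gamma(N,s,\kappa)}\le C\,\frac{Ns\log K}{K}.
\]
\item[(b)] For arbitrary nodes on the unit circle and $0<\vartheta\le1$, the bound $\gamma(N,s,\kappa)\le e^{-\vartheta N}$ implies $s(N+\log K)\ge c\vartheta K$.
\item[(c)] For trapezoidal nodes and $N\ge3K$, we have $\gamma(N,1,\kappa)\le e^{-N/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines the two theorems, with $k_{\max}\to\infty$. For (b), either $s(N+\log K)>cK$, or Theorem~\ref{thm:lower} applies and gives $\vartheta N\le CNs(N+\log K)/K$. For (c), apply Lemma~\ref{lem:filter} with $\omega(z)=z^N-1$. Near $u$, one filtering step and one storage step multiply the error by at most $16\kappa3^{-N}\le e^{-N/2}$.
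\end{proof}

By (b) and (c), the roughly $\log\kappa$ nodes with which NLFEAST attains an exponentially small factor are optimal, up to a constant, among all methods in the framework with bounded $s$. The transition is abrupt. For $s=3$ and trapezoidal nodes, the best factor is at least $(\log\kappa)^{-C}$ when $N\le cK$, and at most $\kappa^{-3/2}$ when $N\ge3K$.

\section{Proof of the lower bound}
\label{sec:lower}

We start from a model function $F$ on which no method can make progress. It is not invertible, so it violates Assumption~\ref{asp:T}. However, a method applies $F$ only on the span $\cM$ of the vectors it computes. If $F$ has a holomorphic left inverse of moderate norm on $\cM$, then it can be completed to an admissible problem. We show that limited memory guarantees such a left inverse for $\tau$ iterations.

\subsection{A model problem}

Given finitely many \emph{letters} and \emph{roots}, the associated \emph{word space} (Fock space) has an orthonormal basis consisting of all words in the letters, including the empty word, followed by a root. A letter acts by prefixing itself. The letters are thus isometries whose ranges are orthogonal to each other and to the roots.

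Let $\cH$ be the word space with letters $S_0,\dots,S_d$ and a given finite set of roots. Let $\cH_t$ be spanned by the words of length at most $t$, and let $P_0$ be the orthogonal projector onto $\cH_0$. For a subspace $\cM$, write $\cS\cM=S_0\cM+\dots+S_d\cM$. Set $\varrho_i=2^{i+3}R$ for $0\le i\le3$, and define
\[
\beta(z)=\prod_{j=1}^N\Bigl(1-\frac z{\xi_j}\Bigr),\qquad
p(z)=\frac{1-\beta(z)}z,\qquad
S(z)=\frac12\sum_{i=0}^d\Bigl(\frac z{\varrho_3}\Bigr)^iS_i,
\]
\begin{equation}
\label{eq:FD}
F=zI+\beta S,\qquad D=I-pF=\beta\,(I-pS).
\end{equation}
On $\abs z\le3\varrho_3/4$, the functions $S$ and $S'$ are bounded by $C$, and $\beta$, $p$, $F$, $F'$, $D$ are bounded by $e^{CN}$. These bounds are uniform in $d$.

Let $\chi(\mu)=\max\{\abs\mu,\abs{\beta(\mu)}\}$. Since $\abs{\beta(\mu)}\ge1/2$ for $\abs\mu\le1/(2N)$, we have $\chi\ge1/(2N)$. Consequently,
\begin{equation}
\label{eq:lip}
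\norm{F(\zeta)-F(\mu)}\le\Lambda\chi(\mu)\abs{\zeta-\mu}
\quad\text{for}\quad\abs\mu\le\tfrac54\varrho_2,\quad\abs{\zeta-\mu}\le\tfrac1N,
\end{equation}
with $\Lambda=e^{CN}$. For trapezoidal nodes we take $\Lambda=CN$ instead. Indeed, then $\beta=1-z^N$, so $\chi(\mu)\ge\frac14\max\{1,\abs\mu\}^N$ and $\norm{F'(\zeta)}\le CN\max\{1,\abs\mu\}^N$. In both cases we may assume $\Lambda\ge N$.

\subsection{A left inverse on the computed vectors}

In the next proposition, $\cM_0$ will be spanned by the vectors stored at every $\ell$th iteration, and $\cM_k$ by those stored at most $k$ iterations later.

\begin{proposition}
\label{prop:left}
Let $\ell,r,\tau\ge1$ be integers, let $V\ge0$, and put
\begin{equation}
\label{eq:Theta}
\Theta=\exp\Bigl(C\bigl(N\ell+r\log(2\Lambda r\tau)+V/r\bigr)\Bigr),
\end{equation}
with $C$ sufficiently large. For every sufficiently large $d$, there is an integer $d'$ with the following property. Let $\cM_0\subset\dots\subset\cM_{\ell-1}=\cM$ be any subspaces of $\cH_\tau$ such that
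\begin{equation}
\label{eq:hyp}
\cM_k\subset\cM_0+\cS\cM_{k-1}\quad(1\le k<\ell),\qquad
\det(W^\Ht W)\le e^V\det(W^\Ht P_0W)
\end{equation}
for a basis $W$ of $\cM_0$. Then there is an operator polynomial $G$ on $\cH$, of degree at most $d'$, such that $\norm G_{4R}\le\Theta$ and $G(z)F(z)x=x$ for all $x\in\cM$ and $z\in\C$.
\end{proposition}

The proof works with sequences $y=(y_j)_{j\ge0}$ of vectors. For $A(z)=\sum_iA_iz^i$, define
\[
(A*y)_j=\sum_{i\ge0}A_iy_{i+j},\qquad \norm y_\varrho^2=\sum_{j\ge0}\varrho^{-2j}\norm{y_j}^2.
\]
This is the action of a triangular block Toeplitz operator. For functions holomorphic near the disk $\abs z\le\varrho$, we have $(AB)*y=A*(B*y)$ and $\norm{A*y}_\varrho\le\norm A_\varrho\norm y_\varrho$. We use the following form of a classical result, obtained from the usual one by taking adjoints and rescaling.

\begin{theorem}[Toeplitz corona theorem \cite{SzNF,Schubert}]
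\label{thm:corona}
Let $A$ be a rectangular matrix polynomial. Suppose that $\norm y_\varrho\le\Gamma\norm{A*y}_\varrho$ whenever $\norm y_\varrho<\infty$. Then there is a holomorphic $G$ on $\abs z<\varrho$ with $G(z)A(z)=I$ and $\norm{G(z)}\le\Gamma$.
\end{theorem}

We must therefore show that $F$ cannot nearly annihilate a sequence in $\cM$. The first lemma shows that such a sequence would also be nearly annihilated by a scalar polynomial of low degree. This is where the memory limit is used.

\begin{lemma}
\label{lem:det}
Assume \eqref{eq:hyp}. Let $y$ be a nonzero sequence in $\cM$ with $\norm y_{\varrho_1}<\infty$, and put $\Delta=\norm{F*y}_{\varrho_1}+4^{-d}\norm y_{\varrho_1}$. Then there is a polynomial $\alpha$ of degree less than $r$ with $\norm\alpha=1$ and
\[
\norm{(\beta^{\ell+1}\alpha)*y}_{\varrho_3}\le e^{C(N\ell+r)+V/r}\Delta.
\]
\end{lemma}

\begin{proof}
For a scalar polynomial $g$, write $y[g]=(g*y)_0=\sum_jg_jy_j$. For a subspace $\cM'\subset\cM$, consider the seminorm
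\[
\abs g_{\cM'}=\frac12\Bigl(\sum_{i\ge0}\varrho_3^{-2i}\dist\bigl(y[z^i\beta g],\cM'\bigr)^2\Bigr)^{1/2}.
\]
Shifting the index gives $\abs{zg}_{\cM'}\le\varrho_3\abs g_{\cM'}$. Expanding $\beta$, and separately keeping only the term $i=1$, we obtain
\begin{equation}
\label{eq:semi}
\abs{\beta g}_{\cM'}\le(1+\varrho_3)^N\abs g_{\cM'},\qquad
\dist\bigl(y[z\beta g],\cM'\bigr)\le2\varrho_3\abs g_{\cM'}.
\end{equation}
By the definition of $F$,
\[
(F*y)[g]=y[zg]+\frac12\sum_{i=0}^d\varrho_3^{-i}S_i\,y[z^i\beta g].
\]
The left side has norm at most $\norm g_{\varrho_1}\norm{F*y}_{\varrho_1}$. Since the $S_i$ have orthogonal ranges, the distance of the last term from $\cS\cM'$ is $\abs g_{\cM'}$ with the terms $i>d$ omitted. This omission changes the seminorm by at most $4^{-d}\norm{\beta g}_{\varrho_1}\norm y_{\varrho_1}$. Hence, with $\eta=e^{C(N\ell+r)}\Delta>0$,
\begin{equation}
\label{eq:approx}
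\Bigl|\dist\bigl(y[zg],\cS\cM'\bigr)-\abs g_{\cM'}\Bigr|\le\eta\norm f
\quad\text{for}\quad g=\beta^jf,\quad0\le j\le\ell,\quad\deg f<r.
\end{equation}

Set $\cM_{-1}=\{0\}$. For $-1\le k<\ell$, let $\Pi_k$ be the orthogonal projector onto the complement of $\cS\cM_k$ in $\cH_{\tau+1}$. Define an $r\times r$ positive semidefinite matrix $Q_k$ and a number $\vol_k$ by
\[
f^\Ht Q_kf=\norm{\Pi_k\,y[z\beta^{\ell-1-k}f]}^2,\qquad \vol_k=\det(W^\Ht\Pi_kW).
\]
The roots are orthogonal to $\cS\cM_k$, so $\vol_k\ge\det(W^\Ht P_0W)>0$. Also, $\abs f_{\cM}=0$ because $y$ lies in $\cM$. Thus \eqref{eq:hyp} and \eqref{eq:approx} give
\begin{equation}
\label{eq:ends}
\vol_{-1}/\vol_{\ell-1}\le e^V,\qquad Q_{\ell-1}\preceq\eta^2I.
\end{equation}
We claim that, for $0\le k<\ell$,
\begin{equation}
\label{eq:step}
\det(\eta^2I+Q_{k-1})\le e^{CNr}\,\frac{\vol_{k-1}}{\vol_k}\,\det(\eta^2I+Q_k).
\end{equation}

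Let $g=\beta^{\ell-1-k}f$ and $v=y[z\beta g]$. Using \eqref{eq:semi}, and \eqref{eq:approx} for both $g$ and $\beta g$, we find
\begin{equation}
\label{eq:two}
\dist(v,\cM_k)+\norm{\Pi_kv}\le e^{CN}\abs g_{\cM_k}+\eta\norm f
\le e^{CN}\bigl(f^\Ht(\eta^2I+Q_k)f\bigr)^{1/2}.
\end{equation}
Let $Z$ be the matrix of the map $f\mapsto\Pi_{k-1}v$, so that $Q_{k-1}=Z^\Ht Z$. Let $P$ be the orthogonal projector onto $\range(\Pi_{k-1}W)$, and put $J=I-P+P\Pi_kP$. Since $\Pi_k\Pi_{k-1}=\Pi_k$, we have $0\prec J\preceq I$ and $\det J=\vol_k/\vol_{k-1}$. By \eqref{eq:hyp},
\[
\norm{(I-P)Zf}=\dist(v,\cM_0+\cS\cM_{k-1})\le\dist(v,\cM_k).
\]
Moreover, $\norm{\Pi_kPZf}\le\norm{\Pi_kv}+\norm{(I-P)Zf}$. Together with \eqref{eq:two}, these bounds imply
\[
\eta^2I+Z^\Ht JZ\preceq e^{CN}(\eta^2I+Q_k).
\]
Now let $U$ be an orthonormal basis for the range of $\bigl[\begin{smallmatrix}\eta I\\Z\end{smallmatrix}\bigr]$. All eigenvalues of $\diag(I,J)$ lie in $(0,1]$, so Cauchy interlacing yields
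\[
\frac{\det(\eta^2I+Z^\Ht JZ)}{\det(\eta^2I+Z^\Ht Z)}=\det\bigl(U^\Ht\diag(I,J)U\bigr)\ge\det J.
\]
This proves \eqref{eq:step}.

When the inequalities \eqref{eq:step} are multiplied, the volume ratios telescope. By \eqref{eq:ends}, the smallest eigenvalue of $Q_{-1}$ is at most $2\eta^2e^{CN\ell+V/r}$. Let $\alpha$ be a corresponding unit eigenvector. Applying \eqref{eq:approx} with $\cM'=\{0\}$ and $g=\beta^\ell\alpha$ gives
\[
\tfrac12\norm{(\beta^{\ell+1}\alpha)*y}_{\varrho_3}\le(\alpha^\Ht Q_{-1}\alpha)^{1/2}+\eta,
\]
which is the desired estimate.
\end{proof}

The second lemma shows that $F$ and a scalar polynomial of low degree are quantitatively coprime.

\begin{lemma}
\label{lem:bezout}
The map $F(\mu)$ is injective on $\cH_\tau$ for every $\mu\in\C$. If $\deg\alpha<r$ and $\norm\alpha=1$, there are functions $G_\alpha$ and $H_\alpha$, holomorphic near the disk $\abs z\le\varrho_2$, such that
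\[
G_\alpha F+\alpha H_\alpha=I\ \text{ on }\cH_\tau,\qquad
\norm{G_\alpha}_{\varrho_2}+\norm{H_\alpha}_{\varrho_2}\le e^{CN}(2\Lambda r\tau)^{Cr}.
\]
\end{lemma}

\begin{proof}
We can write $F(\mu)=\mu I+\sigma U$, where $U$ is an isometry that increases word length by one and $\abs\sigma\ge\abs{\beta(\mu)}/2$. Let $x\in\cH_\tau$. If $\abs\mu\ge\abs\sigma$, then
\[
\mu^{-1}\sum_{i=0}^\tau(-\sigma U/\mu)^iF(\mu)x=x-(-\sigma U/\mu)^{\tau+1}x,
\]
and the two vectors on the right are orthogonal. If $\abs\sigma\ge\abs\mu$, then
\[
\sigma^{-1}\sum_{i=0}^\tau(-\mu U^\Ht/\sigma)^iU^\Ht F(\mu)x=x.
\]
In either case $\norm x\le2(\tau+1)\norm{F(\mu)x}/\chi(\mu)$. Thus $F(\mu)$ has a left inverse $L_\mu\colon\cH\to\cH_\tau$ on $\cH_\tau$, of norm at most $2(\tau+1)/\chi(\mu)$.

Factor $\alpha=\alpha_1\alpha_2$, where $\alpha_1$ is monic and contains exactly the zeros in $\abs z\le5\varrho_2/4$. We have $1\le\max_{\abs z=1}\abs{\alpha(z)}\le e^{Cr}\abs{\alpha_2(0)}$. Hence $\abs{\alpha_2(z)}\ge5^{-r}\abs{\alpha_2(0)}\ge e^{-Cr}$ for $\abs z\le\varrho_2$. It therefore suffices to find the identity for $\alpha_1$, and we may assume that $\alpha_1$ is not constant.

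Let $\Omega$ be the union of the closed disks of radius $h=1/(8\Lambda r(\tau+1))$ around the zeros of $\alpha_1$. Each component of $\Omega$ has diameter at most $2rh$. Choose one zero $\mu$ in each component. By \eqref{eq:lip}, $\norm{L_\mu(F(\zeta)-F(\mu))}\le1/2$ on that component. Therefore
\[
L(\zeta)=\bigl(L_\mu F(\zeta)|_{\cH_\tau}\bigr)^{-1}L_\mu
\]
is holomorphic near $\Omega$, satisfies $LF=I$ on $\cH_\tau$, and has norm at most $8N(\tau+1)$ on $\Omega$. Define
\[
G(z)=\frac1{2\pi\mi}\oint_{\partial\Omega}\frac{\alpha_1[\zeta,z]}{\alpha_1(\zeta)}L(\zeta)\md\zeta,\qquad
H(z)=-\frac1{2\pi\mi}\oint_{\partial\Omega}\frac{L(\zeta)F[\zeta,z]}{\alpha_1(\zeta)}\md\zeta.
\]
On $\cH_\tau$ we have $L(\zeta)F(z)=I-(\zeta-z)L(\zeta)F[\zeta,z]$. The integral of $\alpha_1[\zeta,z]/\alpha_1(\zeta)$ is $2\pi\mi$, and that of $L(\zeta)F[\zeta,z]$ is zero. Hence $GF+\alpha_1H=I$ on $\cH_\tau$. The norm bound follows because $\partial\Omega$ has length at most $2\pi$, and on it $\abs{\alpha_1}\ge h^r$, $\abs{\alpha_1[\zeta,z]}\le e^{Cr}$, and $\norm{F[\zeta,z]}\le e^{CN}$.
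\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:left}]
Let $y$, $\Delta$, and $\alpha$ be as in Lemma~\ref{lem:det}, and put $y'=(\beta^{\ell+1}\alpha)*y$. Equation \eqref{eq:FD} and Lemma~\ref{lem:bezout} give, on $\cH_\tau$,
\[
I=\Bigl(p\sum_{i=0}^\ell D^i+D^{\ell+1}G_\alpha\Bigr)F+(I-pS)^{\ell+1}H_\alpha\,\beta^{\ell+1}\alpha.
\]
Apply this identity to $y$ and take the $\varrho_2$-norm. Since $\varrho_2^2=\varrho_1\varrho_3$, the Cauchy--Schwarz inequality gives $\norm{y'}_{\varrho_2}^2\le\norm{y'}_{\varrho_1}\norm{y'}_{\varrho_3}$. The first factor is at most $e^{C(N\ell+r)}\norm y_{\varrho_1}$, and Lemma~\ref{lem:det} bounds the second. Hence, for a number $\Theta_1\ge1$ of the form \eqref{eq:Theta},
\[
\norm{y_0}\le\norm y_{\varrho_2}\le\Theta_1\Bigl(\Delta+\sqrt{\Delta\norm y_{\varrho_1}}\Bigr)
\le\tfrac18\norm y_{\varrho_1}+3\Theta_1^2\Delta.
\]
The number $\Theta_1$ does not depend on $d$. Choosing $4^d\ge24\Theta_1^2$, we obtain
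\begin{equation}
\label{eq:point}
\norm{y_0}\le\tfrac14\norm y_{\varrho_1}+3\Theta_1^2\norm{F*y}_{\varrho_1}.
\end{equation}
Now suppose that $\norm y_{\varrho_0}<\infty$, and apply \eqref{eq:point} to every shifted sequence $z^j*y$. Because $\varrho_1=2\varrho_0$,
\[
\sum_{j\ge0}\varrho_0^{-2j}\norm{z^j*y}_{\varrho_1}^2\le\tfrac43\norm y_{\varrho_0}^2,
\]
and the same holds for $F*y$. The triangle inequality then gives $\norm y_{\varrho_0}\le5\Theta_1^2\norm{F*y}_{\varrho_0}$. By Theorem~\ref{thm:corona}, the map $F(z)\colon\cM\to\cH_{\tau+1}$ has a holomorphic left inverse $G_\infty$ on $\abs z<8R$, bounded by $5\Theta_1^2$.

It remains to make this inverse polynomial. The matrix polynomial $F\colon\cH_\tau\to\cH_{\tau+1}$ has full column rank everywhere. Its Smith form therefore provides a polynomial left inverse, independent of $\cM$. Let $G_*$ be that inverse followed by the orthogonal projector onto $\cM$. For a Taylor polynomial $G_{\mathrm{tay}}$ of $G_\infty$, set
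\[
G=G_*+G_{\mathrm{tay}}(I-FG_*).
\]
Then $GF=I$ on $\cM$, and $G-G_\infty=(G_{\mathrm{tay}}-G_\infty)(I-FG_*)$. By Cauchy's estimates, this difference has norm at most one on $\abs z\le4R$ for a Taylor degree independent of $\cM$. Extend $G$ by zero on $\cH_{\tau+1}^\perp$, and take $\Theta\ge6\Theta_1^2$.
\end{proof}

\subsection{Construction of the hard problem}

From now until the end of Section~\ref{sec:lower}, constants may also depend on $a$. For a small constant $c_0>0$, set
\[
\ell=\Bigl\lfloor\frac{c_0K}N\Bigr\rfloor,\quad
r=\Bigl\lfloor\frac{c_0K}\nu\Bigr\rfloor,\quad
b=\Bigl\lfloor\frac{c_0r}s\Bigr\rfloor,\quad
\tau=b\ell,\quad
V=2sb\log\frac4\delta.
\]
If $c$ in Theorem~\ref{thm:lower} is small in terms of $c_0$, these integers are positive and $cK^2/(Ns\nu)\le\tau\le K^2$. Moreover, $\log(2\Lambda r\tau)\le C\nu$. Thus \eqref{eq:Theta} gives
\begin{equation}
\label{eq:small}
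\log\Theta\le Cc_0K,
\end{equation}
with $C$ independent of $c_0$. Give $\cH$ the roots $g_{i,l}$ for $0\le i<b$ and $1\le l\le s$, and fix $d$ and $d'$ as in Proposition~\ref{prop:left}.

Let $q=1+\lceil\log(2\Theta)/N\rceil$. For any two operator polynomials $S$ and $G$ on the same space, define $F$ and $D$ by \eqref{eq:FD}, and put
\[
\widetilde G=p\sum_{i=0}^{q-1}D^i+D^qG,\qquad
E[S,G]=\begin{bmatrix}F&-I\\I-\widetilde GF&\widetilde G\end{bmatrix}
=\begin{bmatrix}I&0\\-\widetilde G&I\end{bmatrix}
\begin{bmatrix}I&F\\0&I\end{bmatrix}
\begin{bmatrix}0&-I\\I&0\end{bmatrix}.
\]
This function is invertible for every $z$, and it has determinant one in finite dimensions. Since $pF=I-D$ and $D(\xi_j)=0$,
\begin{equation}
\label{eq:E}
I-\widetilde GF=D^q(I-GF),\qquad
E[S,G](\xi_j)^{-1}=\begin{bmatrix}\xi_j^{-1}I&I\\0&\xi_jI\end{bmatrix}.
\end{equation}

The left inverse in Proposition~\ref{prop:left} depends on the run of the method. To obtain one problem for all runs, we replace its coefficients by new letters. Let $\cW$ be the word space with the roots $g_{i,l}$ and the letters $A_0,\dots,A_d,B_0,\dots,B_{d'}$, truncated at length $\tau(q+2)$. Prefixing a word of maximal length gives zero. Define
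\[
\widehat S(z)=\sum_{i=0}^d\Bigl(\frac z{2R}\Bigr)^iA_i,\qquad
\widehat G(z)=2\Theta\sum_{i=0}^{d'}\Bigl(\frac z{2R}\Bigr)^iB_i,\qquad
\widehat E=E[\widehat S,\widehat G],
\]
\begin{equation}
\label{eq:T}
T(z)=\diag\bigl(z,\widehat E(z),\dots,\widehat E(z)\bigr).
\end{equation}
The copies of $\widehat E$ are indexed by $m=0,\dots,\lfloor k_{\max}/\tau\rfloor$. Then $\det T(z)=z$, and $u$ is the first unit vector.

\begin{lemma}
\label{lem:adm}
For small $c_0$ and large $K$, the problem \eqref{eq:T} satisfies Assumption~\ref{asp:T}.
\end{lemma}

\begin{proof}
Condition (i) is clear. On $\abs z=R$ we have $\norm{\widehat S}\le2$ and $\norm{\widehat G}\le4\Theta$. The factorization of $\widehat E$ bounds both $\norm{\widehat E}_R$ and $\norm{\widehat E^{-1}}_R$ by $\Theta e^{CN(q+2)}\le(2\Theta)^Ce^{CN}$. Condition (ii) follows from \eqref{eq:small} and $N\le c_0K$.

For (iii), let $\xi$ be a node, let $\abs{z-\xi}\le10^{-3N}$, and put $\theta=3^N\abs{z-\xi}\le0.003^N$. At $z$, with $F$, $D$, and $\widetilde G$ formed from $\widehat S$ and $\widehat G$, we have
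\[
\abs\beta\le\theta/3,\quad\abs{p-\xi^{-1}}\le\theta,\quad
\norm{\widehat S}\le1.1,\quad\norm{\widehat G}\le2.2\,\Theta,\quad
\norm D\le\theta,\quad\norm{F-\xi I}\le\theta.
\]
The choice of $q$ gives $\norm{D^q\widehat G}\le2.2\,\Theta\theta e^{-N(q-1)}\le1.1\,\theta$. Hence $\norm{\widetilde G-\xi^{-1}I}\le4\theta$ and $\norm{I-\widetilde GF}\le6\theta$, so $\norm{\widehat E(z)-\widehat E(\xi)}\le11\theta$. Since $\norm{\widehat E(\xi)^{-1}}\le2$ and $22\theta<1$, condition (iii) holds for $\widehat E$. It also holds for the scalar block.
\end{proof}

\subsection{Slow convergence on the hard problem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $T$ from \eqref{eq:T}. Write $g_{i,l}^{(m)}$ for the vector $(g_{i,l},0)\in\cW\oplus\cW$, placed in copy $m$. Start from
\[
X^{(0)}=\bigl[u+\epsilon g_{0,1}^{(0)},\ g_{0,2}^{(0)},\ \dots,\ g_{0,s}^{(0)}\bigr].
\]
At iteration $k=m\tau+i\ell>0$, where $0\le i<b$, use the perturbations
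\[
f_l=\delta\norm{P_\perp\widetilde x_l}\,g_{i,l}^{(m)}.
\]
Use none at other iterations. Consider any run, continued beyond $k_{\max}$ if necessary. Fix $m$, and abbreviate $X_t=X^{(m\tau+t)}$ and $\widetilde X_t=\widetilde X^{(m\tau+t)}$. Since $T$ is block diagonal, copy $m$ is untouched before iteration $m\tau$. The component of the $l$th column of $X_0$ in this copy is therefore $\sigma_lg_{0,l}^{(m)}$ for some $\sigma_l\ge0$.

\emph{Step 1: a shadow run on the model problem.}
Put $Y_0=[\sigma_1g_{0,1},\dots,\sigma_sg_{0,s}]$, with columns in $\cH$. For $1\le t\le\tau$, express each column of $\widetilde X_t$ as a finite linear combination of the operations defining $\mathcal K$, applied to the columns of $X_{t-1}$. Define $\widetilde Y_t$ from $Y_{t-1}$ by the same combinations, with the model function $F(z)$ in place of $T(z)$ and $\xi_j^{-1}$ in place of $T(\xi_j)^{-1}$. For $t<\tau$, obtain $Y_t$ by adding the same multiples of the roots as in the actual run. We call these vectors the \emph{shadows} of the actual ones. They lie in $\cH_\tau$, and
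\begin{equation}
\label{eq:traj}
\range(Y_t)\subset\range(Y_{t-1})+\cS\range(Y_{t-1})\quad\text{if $\ell$ does not divide $t$.}
\end{equation}

\emph{Step 2: shadows are no larger than twice the actual errors.}
Let $G=\sum_iG_iz^i$ act on $\cH$, with $\deg G\le d'$ and $\norm G_{4R}\le\Theta$. Define a linear map $\Phi_G\colon\cW\to\cH$ by fixing the roots and making the substitutions
\[
A_i\mapsto\frac12\Bigl(\frac{2R}{\varrho_3}\Bigr)^iS_i,\qquad
B_i\mapsto\frac{(2R)^i}{2\Theta}G_i
\]
in every word. Both operators have norm at most $2^{-i-1}$, so the squared norms of all substituted letters sum to at most $2/3$. The Cauchy--Schwarz inequality over words gives $\norm{\Phi_G}^2\le\sum_{j\ge0}(2/3)^j=3$. The substitution turns $(\widehat S,\widehat G)$ into $(S,G)$. One iteration increases word length by at most $q+2$, so the truncation of $\cW$ has no effect for $t\le\tau$. Thus $\Phi_G\oplus\Phi_G$ intertwines $\widehat E$ and $E[S,G]$ during these iterations.

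We prove the following statement by induction on $i=0,\dots,b$.
\begin{quote}
There is such a $G$ for which $\Phi_G\oplus\Phi_G$ maps the copy-$m$ component of each column up to time $i\ell$ to $(y,0)$, where $y$ is its shadow.
\end{quote}
The columns in question are those of $X_t$ for $t<\tau$ and of $\widetilde X_t$ for $t\ge1$. For any linear combination $x$ of them and the corresponding shadow $y$, the statement implies
\begin{equation}
\label{eq:shadow}
\norm y\le2\norm{P_\perp x}.
\end{equation}

For $i=0$, take $G=0$. Suppose that the statement holds for some $i<b$. Form $W$ from the columns of $Y_0,Y_\ell,\dots,Y_{i\ell}$ as follows. Scale the nonzero columns of $Y_0$ to $\delta g_{0,l}$ and omit the others. Divide every later column by the corresponding $\norm{P_\perp\widetilde x_l}$. If that number is zero, the column is zero by \eqref{eq:shadow} and is omitted.

By \eqref{eq:shadow}, the columns of $W$ have norm at most $2+\delta\le4$. Each has coordinate $\delta$ at its own root, and coordinate zero at the roots of all other columns from the same or a later time. So $P_0W$ has a square triangular submatrix with diagonal entries $\delta$. Since $W$ has at most $sb$ columns, Hadamard's inequality gives
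\[
\det(W^\Ht W)\le(4/\delta)^{2sb}\det(W^\Ht P_0W)=e^V\det(W^\Ht P_0W).
\]
Let $\cM_k$ be spanned by the columns of $Y_{j\ell+t}$ for $0\le j\le i$ and $0\le t\le k$. By \eqref{eq:traj}, hypothesis \eqref{eq:hyp} holds. Proposition~\ref{prop:left} gives a new $G$ with $GFy=y$ for every column $y$ of $Y_0,\dots,Y_{(i+1)\ell-1}$. For these $y$ and any $y'\in\cH$, equation \eqref{eq:E} shows that
\[
E[S,G](z)\begin{bmatrix}y\\0\end{bmatrix}=\begin{bmatrix}F(z)y\\0\end{bmatrix},\qquad
E[S,G](\xi_j)^{-1}\begin{bmatrix}y'\\0\end{bmatrix}=\begin{bmatrix}\xi_j^{-1}y'\\0\end{bmatrix}.
\]
These are the rules of the shadow run, and $\Phi_G$ fixes the roots. Following the run from time $0$ to time $(i+1)\ell$ proves the statement for $i+1$. Hence \eqref{eq:shadow} holds for $X_0,\dots,X_{\tau-1}$ and for $\widetilde X_\tau$.

\emph{Step 3: a conserved quantity.}
Let $\vartheta_m=\frac12\epsilon\kappa^{-(a+1)m}$. We show by induction on $m$ that
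\begin{equation}
\label{eq:cone}
\norm{P_\perp x}\ge\vartheta_m\abs{u^\Ht x}
\quad\text{for $x$ in the range of any of $X_0,\dots,X_{\tau-1},\widetilde X_\tau$.}
\end{equation}
Let $x_l$ be the columns of $X_0$, and define
\[
\psi(y)=\sum_{l:\,\sigma_l>0}\frac{u^\Ht x_l}{\sigma_l}\,g_{0,l}^\Ht y.
\]
If $m=0$, then $\norm\psi=1/\epsilon=1/(2\vartheta_0)$. If $m\ge1$, then \eqref{eq:cone} for $m-1$ gives $\sigma_l\ge\delta\vartheta_{m-1}\abs{u^\Ht x_l}$. In particular, $\sigma_l=0$ implies $u^\Ht x_l=0$. Since $2\sqrt s\le\kappa$, we also get
\[
\norm\psi\le\frac{\sqrt s}{\delta\vartheta_{m-1}}\le\frac1{2\vartheta_m}.
\]
In both cases, $u^\Ht x=\psi(y)$ holds for every column $x$ of $X_0$ and its shadow $y$. This relation is preserved by the updates, because
\[
u^\Ht T(z)=zu^\Ht,\qquad u^\Ht T(\xi_j)^{-1}=\xi_j^{-1}u^\Ht,\qquad\psi\bigl(F(z)y\bigr)=z\psi(y).
\]
The perturbations at times $0<t<\tau$ change neither side. Thus $\abs{u^\Ht x}\le\norm\psi\norm y$, and \eqref{eq:shadow} yields \eqref{eq:cone}.

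Taking $m=\lfloor k/\tau\rfloor$ in \eqref{eq:cone} proves the first inequality of the theorem. The second follows from the lower bound on $\tau$.
\end{proof}

\section{NLFEAST with virtual nodes}
\label{sec:upper}

Lemma~\ref{lem:filter} calls for about $K$ quadrature nodes, while only $N$ factorizations are available. We therefore place a small cluster of \emph{virtual nodes} around each trapezoidal node. The linear systems at these nodes are solved by Richardson iteration, $s-2$ at a time. Set
\begin{equation}
\label{eq:omega}
q=\lceil3K/N\rceil,\qquad h=\tfrac12\,10^{-3N}e^{-N},\qquad\omega(z)=(z^N-1)^q-h^q.
\end{equation}
The zeros of $\omega$ are the $Nq$ distinct points $\zeta=\xi_j(1+he^{2\pi\mi l/q})^{1/N}$. Each lies within $2h$ of a node, which we denote by $\xi(\zeta)$. Let $t=\lceil C_1K/N\rceil$, with $C_1$ fixed in the proof below. Algorithm~\ref{alg:virtual} needs the bound $\kappa$, but no knowledge of $\lambda$ or $u$.

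\begin{algorithm}[htbp]
\caption{NLFEAST with virtual nodes}
\label{alg:virtual}
\begin{algorithmic}[1]
\REQUIRE $T$, factorizations at the $N$ trapezoidal nodes, a memory size $s\ge3$, and a vector $x$.
\STATE Split the zeros of $\omega$ in \eqref{eq:omega} into $\lceil Nq/(s-2)\rceil$ groups of size at most $s-2$.
\LOOP
\STATE Choose $\rho$ to minimize $\norm{T(\rho)x}$ over $\abs\rho\le1/2$, and store $v=T(\rho)x$.
\FOR{each group $\mathcal G$}
\STATE Starting from $y_\zeta=0$, repeat $t$ times, simultaneously for all $\zeta\in\mathcal G$:
\[
y_\zeta\leftarrow y_\zeta+T(\xi(\zeta))^{-1}\bigl(v-T(\zeta)y_\zeta\bigr).
\]
\STATE Update $x\leftarrow x-\sum_{\zeta\in\mathcal G}L_\zeta(\rho)y_\zeta$.
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm stores $x$, $v$, and at most $s-2$ vectors $y_\zeta$. The computation of $v$, each simultaneous Richardson step, and each update of $x$ count as one iteration of Algorithm~\ref{alg:frame}. Since $3K\le Nq\le6K$, one pass through the outer loop takes
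\[
k_0=1+\Bigl\lceil\frac{Nq}{s-2}\Bigr\rceil(t+1)\le C(C_1+1)\frac{K^2}{Ns}
\]
iterations. For large $K$ we have $k_0\le\kappa$.

For $\abs\rho\le1/2$ and $\abs z=R$, we have $\abs{\omega(\rho)}\le2^q$ and $\abs{\omega(z)}\ge(R^N-2)^q\ge2^q3^{Nq}$. Also, $\abs{\omega'(\zeta)}\ge h^q\ge\kappa^{-C}$. Lemma~\ref{lem:filter} and \eqref{eq:filter} therefore give
\begin{equation}
\label{eq:ideal}
\norm{P_\perp\mathcal F_\omega(\rho)x}\le4\kappa^{-2}\norm{P_\perp x},\qquad
\sum_\zeta\abs{L_\zeta(\rho)}\le\kappa^C.
\end{equation}
By Assumption~\ref{asp:T}(iii) and the Schwarz lemma,
\begin{equation}
\label{eq:rich}
\norm{I-T(\xi(\zeta))^{-1}T(\zeta)}\le2h\cdot10^{3N}=e^{-N}.
\end{equation}

Consider one pass. Scale so that $\norm T_R=1$ and $\abs{u^\Ht x}=1$ at its start, and let $\epsilon=\norm{P_\perp x}$. The exact residual $v=T(\rho)x$ has norm at most $\epsilon$. Its stored copy stays within $2k_0\delta\epsilon$ of it. By Lemma~\ref{lem:filter}, the inverses $T(\zeta)^{-1}$ and $T(\xi_j)^{-1}$ have norm at most $C\kappa$. Hence \eqref{eq:rich} shows by induction that $\norm{y_\zeta}\le C\kappa\epsilon$. Each Richardson step multiplies $\norm{y_\zeta-T(\zeta)^{-1}v}$ by at most $e^{-N}$ and adds at most $C\kappa k_0\delta\epsilon$. After $t$ steps,
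\[
\norm{y_\zeta-T(\zeta)^{-1}v}\le C\kappa\,(e^{-Nt}+k_0\delta)\,\epsilon.
\]
By \eqref{eq:ideal}, the updates of $x$ have total norm at most $\kappa^C\epsilon$. Thus $\norm{P_\perp x}\le\kappa^C\epsilon$ throughout the pass, and the perturbations of $x$ have total norm at most $k_0\delta\kappa^C\epsilon$. If $\epsilon$ is below a sufficiently large negative power of $\kappa$, then also $\abs{u^\Ht x}\ge1/2$ throughout. At the end of the pass,
\[
\norm{P_\perp x}\le\bigl(4\kappa^{-2}+\kappa^C(e^{-Nt}+\delta)\bigr)\epsilon,
\]
where $C$ does not depend on $C_1$ or $a$. Choose $C_1$ and $a$ so large that the right side is at most $5\kappa^{-2}\epsilon$. Then each pass multiplies $\tan\angle(u,x)$ by at most $10\kappa^{-2}\le\kappa^{-1}$. It follows that $\epsilon^{(k)}\le\kappa^{C-\lfloor k/k_0\rfloor}\epsilon$, and the bound on $k_0$ completes the proof.
\end{proof}

\section{Concluding remarks}

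In the framework of Algorithm~\ref{alg:frame}, the convergence factor for NEPs must depend on conditioning, unless the number of factorizations or the memory grows with it. For trapezoidal nodes and the parameter range of Corollary~\ref{cor:main}(a), the optimal exponent is $Ns/\log\kappa$, up to a factor $\log\log\kappa$. Linear problems show no such dependence in the same framework. These are worst-case results. We have not optimized the constants or tested Algorithm~\ref{alg:virtual} numerically.

It remains open whether the factor $\log\log\kappa$ can be removed, and whether the lower bound persists in exact arithmetic. A stable method that beats it must use something the framework excludes, such as adjoints, nodes that move toward the eigenvalues, or additional structure of $T$.

\end{document}
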